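# Can Nonnormal Groups Cancel in ANOVA? Smooth Tests When Every Group Has Its Own Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normality tests in the analysis of variance (ANOVA) pool residuals and presume that all groups share one error shape. We ask whether, without this presumption, the departures of different groups can cancel. For ordinary residuals in a balanced one-way layout, exact cancellation is possible if and only if the group size is at least three, even when all variances are equal. In contrast, cancellation is impossible for the location and scale invariant shape of three observations. If its pooled law is the Gaussian one, then almost every group is normal. This holds without moment or smoothness conditions and is uniformly stable. For independent observations in groups of size at least three, it yields a data-driven smooth test whose null law is free of the group means and variances. The test is uniformly consistent whenever the size-weighted average Kolmogorov distance of the groups from normality stays away from zero. With groups of size two and unrestricted variances, no test has this property.

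## 1 Introduction

Normal-theory inference in ANOVA requires the errors of every group to be Gaussian. Jia, Song and Wei (2021) assess this requirement by applying the smooth test of Neyman (1937) to pooled residuals, with a diverging number of groups. Their groups may differ in mean or in variance, but the standardized errors have a single law under both hypotheses. When the groups are countries, as in their application, a common shape is hardly more plausible than a common variance. A pooled test then sees only an average over groups, and an average of nonnormal laws can be normal. This raises the question studied here: *can nonnormal groups cancel once the group parameters are removed, and how many replicates are needed to rule this out?*

Testing normality from many small samples goes back to Kolmogorov and to Petrov (1956). Zinger (1956) proved that a uniformly distributed direction of the residual vector characterizes normality in i.i.d. samples of size at least six; see Kagan, Linnik and Rao (1973, Chapter 13), and Zinger (1979) for stability. These results concern one common shape.

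Mixtures of shapes arise in the theory of exchangeable sequences. Smith (1981) characterized location and scale mixtures of Gaussian sequences by centered spherical symmetry of all initial segments. Newman (2026a,b) and Zheng and Zhou (2026) study when finitely many coordinates determine the structure of such a sequence. Zheng and Zhou use Hardy's uncertainty principle, which also gives the extremality of the Gaussian among nonnegative positive definite functions (Jaming, Matolcsi and Révész, 2009, Proposition 4.1). That argument settles ordinary residuals in groups of size two, and we claim no novelty for this case. To our knowledge, neither the residuals of larger groups nor the shape of a triple has been treated under arbitrary mixing.

We make two contributions. First, for every group size $n\ge3$, we construct nonnormal groups with a common variance whose pooled residual law is exactly normal. This one alternative defeats the residual-based smooth test of every fixed order.

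Second, we show that the shape of a triple admits no such cancellation. This is a property of the convex hull of all shape laws, and it does not follow formally from a characterization of a single law. Indeed, by Cramér's theorem an ordinary residual characterizes a single normal law for every $n\ge2$, yet it admits cancellation for $n\ge3$. The result leads to a uniformly consistent test that needs only three replicates per group.

Section 2 sets out the framework and Section 3 gives the results on cancellation. Section 4 develops the data-driven test and two lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 The testing framework

We observe independent variables
$$
Y_{ij}\sim F_j,\qquad i=1,\dots,N_j,\quad j=1,\dots,J,\qquad N=\sum_{j=1}^J N_j .
$$
The $F_j$ are arbitrary members of $\mathcal P$, the space of probability laws on $\mathbb R$ with the weak topology. Let $\mathcal G\subset\mathcal P$ be the set of nondegenerate normal laws. The null hypothesis is
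$$
H_0:\ F_j\in\mathcal G\quad\text{for every }j,
$$
with unrestricted means and variances. Nonnormality is measured by
$$
d(F)=\inf_{G\in\mathcal G}\ \sup_x|F(x)-G(x)|.
$$
The function $d$ is Borel, is invariant under changes of location and scale, and vanishes exactly on $\mathcal G$.

Pooling amounts to drawing a group at random. For a Borel probability measure $\Pi$ on $\mathcal P$, called a *mixing law*, let $\mathbb P_\Pi$ describe the experiment in which $F\sim\Pi$ and, given $F$, the variables $X_1,X_2,\dots$ are i.i.d. with law $F$. A balanced layout corresponds to $\Pi=J^{-1}\sum_j\delta_{F_j}$.

We compare two summaries of a group. The first is the rescaled residual
$$
R_n=\sqrt{\frac n{n-1}}\,(X_1-\bar X_n).
$$
The second is the *shape* of a triple with order statistics $X_{(1)}\le X_{(2)}\le X_{(3)}$:
$$
Z=\frac3\pi\arctan\frac{\sqrt3\,(X_{(2)}-X_{(1)})}{2X_{(3)}-X_{(1)}-X_{(2)}}\in[0,1].\tag{2.1}
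$$
We set $Z=0$ if all three values coincide. Thus $\pi Z/3$ is the angle of the ordered residual vector within its sector of the residual plane. A Gaussian residual vector is isotropic, so $Z\sim\mathcal U[0,1]$ for every $F\in\mathcal G$.

Throughout, $\pi_1,\pi_2,\dots$ are the nonconstant orthonormal Legendre polynomials on $[0,1]$, and $\boldsymbol\pi_K=(\pi_1,\dots,\pi_K)^\top$.

## 3 Normality in one-way models with heterogeneous shapes

### 3.1 Heterogeneous means with a common variance

We begin with the balanced layout $N_j=n$.

**Theorem 1.**

1. *If $R_2\sim\mathcal N(0,1)$ under $\mathbb P_\Pi$, then $\Pi$-almost every $F$ is normal with variance one.*
2. *For every $n\ge3$ there is a mixing law $\Pi$, carried by countably many nonnormal laws, under which $R_n\sim\mathcal N(0,1)$. Each of these laws has mean zero, variance one, and a symmetric density bounded by three times the standard normal density.*

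In this model, Jia, Song and Wei (2021) use $\widehat Z_{ij}=\Phi\{(Y_{ij}-\bar Y_j)/\widehat\sigma\}$, where $\widehat\sigma^2$ is the mean squared residual. Their statistic of order $K$ is a fixed positive definite quadratic form in
$$
V_K=N^{-1/2}\sum_{j=1}^J\sum_{i=1}^n\boldsymbol\pi_K(\widehat Z_{ij}).
$$

**Corollary 1.** *Fix $n\ge3$, let the group means be arbitrary, and draw the error laws of the groups independently from the mixing law in Theorem 1(2). As $J\to\infty$, the average $J^{-1}\sum_jd(F_j)$ has a positive limit almost surely. Nevertheless, for every $K$, the vector $V_K$ converges in distribution to a centered normal vector. Hence, at any fixed positive critical value, the power does not tend to one, whether the order is fixed or selected from a fixed finite range.*

This does not contradict their theorems, which assume a common shape and growing group sizes.

### 3.2 Heterogeneous means and variances

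Removing the scale of each group as well as its mean changes the answer.

**Theorem 2.** *Let $\Pi$ be any mixing law. Then $Z\sim\mathcal U[0,1]$ under $\mathbb P_\Pi$ if and only if $\Pi(\mathcal G)=1$.*

By de Finetti's theorem, an infinite exchangeable sequence is therefore a mixture of nondegenerate i.i.d. Gaussian sequences as soon as the single variable (2.1) is uniform.

For testing we need a uniform version, since the group laws may change with $J$ and need not form a tight family.

**Theorem 3.** *For every $\varepsilon>0$ there are an integer $K_\varepsilon$ and a constant $c_\varepsilon>0$ such that, for every mixing law $\Pi$,*
$$
\int d(F)\,\Pi(\mathrm dF)\ge\varepsilon\quad\Longrightarrow\quad\big\|\mathbb E_\Pi\,\boldsymbol\pi_{K_\varepsilon}(Z)\big\|\ge c_\varepsilon .
$$
*Moreover, there is a polynomial $p_\varepsilon$ with $\int_0^1p_\varepsilon=0$ such that $\mathbb E_F\,p_\varepsilon(Z)\ge1$ for every $F$ with $d(F)\ge\varepsilon$.*

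The last assertion explains why nothing cancels. All laws at distance at least $\varepsilon$ from normality move one and the same score upward, whether they are skewed, discrete, heavy-tailed or light-tailed.

**Remark 1.** In a triple without ties, $Z$ is a function of any one residual divided by the standard deviation of its own triple. At $n=3$, therefore, nonnormal groups can cancel in pooled ordinary residuals but not in pooled residuals studentized within groups. This is so even if the true variances are equal.

## 4 Data-driven choice of $K$

Suppose that $N_j\ge3$ for all $j$. Split group $j$ into $\lfloor N_j/3\rfloor$ disjoint triples, without reference to the data. Let $Z_1,\dots,Z_T$ be the resulting shapes, so that $N/5\le T\le N/3$, and put
$$
\Psi_K^2=\sum_{k=1}^K\Big(\frac1T\sum_{t=1}^T\pi_k(Z_t)\Big)^2 .
$$
Under $H_0$ the $Z_t$ are exactly i.i.d. uniform, so there is no estimation effect. We select the order by the modified form of Ledwina's (1994) rule that Jia, Song and Wei also use:
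$$
\widehat K=\min\Big\{\operatorname*{arg\,max}_{1\le k\le D}\big(T\Psi_k^2-k\log T\big)\Big\}.
$$
Here $D=D_T\to\infty$ and $D\le T$; the choice $D=T$ is allowed. The data-driven test rejects when $T\Psi^2_{\widehat K}>\chi^2_{1,1-\alpha}$. The test of fixed order $K$ rejects when $T\Psi_K^2>\chi^2_{K,1-\alpha}$.

**Theorem 4.** *Suppose that all $N_j\ge3$ and $N\to\infty$, with no other restriction on the design. Fix $\varepsilon>0$ and $\alpha\in(0,1)$.*

1. *Under $H_0$, $T\Psi_K^2\overset d\to\chi_K^2$ for fixed $K$, $\mathbb P(\widehat K=1)\to1$, and $T\Psi^2_{\widehat K}\overset d\to\chi_1^2$.*
2. *The power of the data-driven test tends to one uniformly over all arrays with $N^{-1}\sum_jN_j\,d(F_j)\ge\varepsilon$.*
3. *Consider arrays in which each $F_j$ either is normal or has $d(F_j)\ge\varepsilon$, and the nonnormal groups contain at least $s_N$ observations in total. The power tends to one uniformly for any fixed order $K\ge K_\varepsilon$ if $s_N/\sqrt N\to\infty$. It does so for the data-driven test if $s_N/\sqrt{N\log N}\to\infty$.*

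Neither the three replicates nor the order $\sqrt N$ can be reduced in general. The first part of the next result uses the example of Laha (1958).

**Theorem 5.**

1. *Let all $N_j=2$, and let $W$ have density $\sqrt2/\{\pi(1+x^4)\}$. For every $J$ and every level $\alpha$ test of $H_0$, the infimum over $\sigma_1,\dots,\sigma_J>0$ of the power against $F_j=\mathcal L(\sigma_jW)$ is at most $\alpha$.*
2. *Let all $N_j=3$ and fix $C>0$. No tests of asymptotic level $\alpha<1$ have power tending to one uniformly over arrays in which at least $C\sqrt J$ groups have law $\mathcal U[-1,1]$ and the others have law $\mathcal N(0,1)$.*

## 5 Concluding remarks

A common error shape is not needed to test normality in one-way ANOVA. Three replicates per group suffice if one pools shapes instead of ordinary residuals, and two do not suffice when variances are unrestricted.

The constants in Theorem 3 come from a compactness argument, so we obtain no rate as $\varepsilon\to0$. We have not studied finite-sample power, which might improve if all triples within a group were used. We also leave open for which $n\ge4$ the pooled law of one studentized residual excludes cancellation.

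## Appendix

A dot denotes differentiation. We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ when it holds in both directions. We use three classical facts.

- **(F1)** If $|f(x)|\lesssim e^{-x^2/2}$ and $|\int e^{itx}f(x)\,\mathrm dx|\lesssim e^{-t^2/2}$, then $f$ is almost everywhere a multiple of $e^{-x^2/2}$ (Hardy, 1933).
- **(F2)** If $G\not\equiv0$ is bounded and analytic in the right half-plane and continuous on its closure, then $\int\log|G(iy)|\,(1+y^2)^{-1}\mathrm dy>-\infty$ (Boas, 1954, Chapter 6).
- **(F3)** An entire function $Q$ with $\log^+|Q(\xi)|=o(|\xi|)$ and at most polynomial growth on a line is a polynomial. This is the Phragmén–Lindelöf theorem in the two half-planes, followed by Liouville's theorem.

### A.1 Proof of Theorem 1

**Part 1.** Write $\varphi_F$ for the characteristic function of $F$. For a Borel set $\mathcal A\subset\mathcal P$, the measure $\mathbb P_\Pi(R_2\in\cdot\,,F\in\mathcal A)$ is dominated by $\mathcal N(0,1)$. Its Fourier transform is $\int_{\mathcal A}|\varphi_F(t/\sqrt2)|^2\,\Pi(\mathrm dF)$, which lies in $[0,e^{-t^2/2}]$. By (F1), this transform equals $\Pi(\mathcal A)e^{-t^2/2}$.

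Since $\mathcal A$ is arbitrary, almost every $F$ satisfies $|\varphi_F(t)|^2=e^{-t^2}$ for rational $t$, and hence for all $t$. Cramér's decomposition theorem completes the proof.

**Part 2.** We construct the group densities as signed combinations of centered normal densities.

*Step 1: reduction to signed measures.* Put $m=n-1\ge2$. The squared coefficients of $R_n$ are
$$
b_1=\frac mn,\qquad b_2=\dots=b_n=\frac1{nm}.
$$
They sum to one, and $b_1=m^2b_2\ge2/3$.

For $\gamma\in[0,1)$, let $g_\gamma$ be the $\mathcal N(0,1-\gamma/2)$ density. Then $g_{\gamma'}\le\sqrt2\,g_\gamma$ whenever $\gamma\le\gamma'$. For a finitely supported signed measure $\nu$ on $[0,1)$, write $\|\nu\|$ for its total variation and $f_\nu=\int g_\gamma\,\nu(\mathrm d\gamma)$.

Call $\nu$ *admissible* if it has mass one and first moment zero, $\|\nu\|\le2$, and $f_\nu\ge0$. In that case $f_\nu$ is a symmetric probability density with variance one, and $f_\nu\le3g_0$. Since the $g_\gamma$ are linearly independent, $f_\nu$ is normal only if $\nu=\delta_0$. Note that
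$$
\delta_0+\eta\ \text{ is admissible if $\eta$ has mass zero, first moment zero and }\|\eta\|\le1/2.\tag{A.1}
$$

Let $\mathcal R\nu$ be the image of $\nu^{\otimes n}$ under $(\gamma_k)\mapsto\sum_kb_k\gamma_k$. If $\nu$ is admissible and the $X_i$ are i.i.d. with density $f_\nu$, then $R_n$ has density $f_{\mathcal R\nu}$. Also, $\mathcal R\nu$ has mass one and first moment zero, and $\|\mathcal R\nu\|\le2^n$. It thus suffices to find admissible $\nu_l\ne\delta_0$ and summable weights $w_l\ge0$, not all zero, with
$$
\sum_lw_l(\mathcal R\nu_l-\delta_0)=0.\tag{A.2}
$$

Call a finite sum $\sum_l w_l(\mathcal R\nu_l-\delta_0)$, with admissible $\nu_l$ and $w_l\ge0$, a *correction* of weight $\sum_l w_l$. Define a linear map $L$, a two-dimensional space $\mathcal V$ and a weighted norm by
$$
L\delta_x=\delta_{b_1x}+m\delta_{b_2x},\qquad
\mathcal V=\operatorname{span}\{\delta_0,L\delta_{1/4}\},\qquad
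\|\mu\|_p=\int(1-\gamma)^{-p}\,|\mu|(\mathrm d\gamma).
$$
Given $\xi$, let $\xi^\circ$ be obtained by adding the combination of $\delta_0$ and $\delta_{1/4}$ that makes its mass and first moment zero. Then $\|\xi^\circ-\xi\|\le9\|\xi\|$ and $L\xi^\circ-L\xi\in\mathcal V$.

**Claim.** *There are constants $p,C>0$ such that, for every $\gamma\in(0,1)$ and $s\in\{-1,1\}$, some correction $\Gamma$ of weight at most $C$ and some $v\in\mathcal V$ satisfy*
$$
\|\Gamma-s\delta_\gamma-v\|_p\le\tfrac12(1-\gamma)^{-p}.\tag{A.3}
$$

*Step 2: the claim for $\gamma>1/2$.* Choose $\kappa\in(b_2,b_1)$, which is possible because $n\ge3$. For $S\subset\{1,\dots,n\}$ put $b_S=\sum_{k\in S}b_k$. The unique maximizer of $b_S-\kappa|S|$ is $S=\{1\}$. Fix $a>0$ so large that
$$
\sum_{S\ne\{1\}}\exp\{a(b_S-\kappa|S|-b_1+\kappa)\}\le\frac18,\tag{A.4}
$$
and set $\lambda=e^{-\kappa a}$.

For $p\ge8a/b_2$ define
$$
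h=\frac{a(1-\gamma)}p,\qquad\gamma_-=\gamma-b_1h,\qquad\gamma_+=\gamma_-+h.
$$
Then $h\le b_2/8$ and $1/4<\gamma_-<\gamma<\gamma_+<1$. Put
$$
\xi=\delta_{\gamma_-}+s\lambda\delta_{\gamma_+},\qquad
\nu=\delta_0+\frac{\xi^\circ}{40},\qquad
\Gamma=\frac{40^n}{\lambda}(\mathcal R\nu-\delta_0).
$$
By (A.1), $\nu$ is admissible. Expanding $\nu^{\otimes n}$ and separating the terms in which all $n$ factors come from $\xi/40$ gives
$$
\Gamma=s\delta_\gamma+\frac1\lambda\sum_{S\ne\{1\}}(s\lambda)^{|S|}\delta_{\gamma_-+b_Sh}+\Gamma'.
$$
The $p$-norm of the middle term, divided by $(1-\gamma)^{-p}$, is at most
$$
\sum_{S\ne\{1\}}\lambda^{|S|-1}\{1-(b_S-b_1)a/p\}^{-p}.
$$
This does not depend on $\gamma$, and it tends to the left side of (A.4) as $p\to\infty$.

Every product contributing to $\Gamma'$ has a factor located at $0$ or $1/4$. Hence $\Gamma'$ is supported in $[0,\gamma_+-b_2/4]\subset[0,\gamma-b_2/8]$. Its total variation is at most $(2^n+1)40^n/\lambda$. Since $1-\gamma<1/2$,
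$$
\frac{\|\Gamma'\|_p}{(1-\gamma)^{-p}}\le\frac{(2^n+1)40^n}{\lambda}\,(1+b_2/4)^{-p}.
$$
Thus (A.3) holds with $v=0$ for all $\gamma>1/2$ once $p$ is large. Fix such a $p$.

*Step 3: the claim for $\gamma\le1/2$.* For a large integer $k_0$, choose $k\in\{k_0,k_0+1\}$ with $s(-1)^k=1$. Put
$$
x=\gamma m^{-2k},\qquad \xi=s\sum_{i=0}^{k-1}(-m)^i\,\delta_{\gamma m^{-2i}/b_1}.
$$
The measure $\xi$ is supported in $[0,3/4]$ and has $\|\xi\|\le m^k$. Telescoping gives
$$
L\xi=s\delta_\gamma-m^k\delta_x.
$$

For small $t>0$, the measure $\nu_1=\delta_0+t\xi^\circ$ is admissible by (A.1). In total variation,
$$
t^{-1}(\mathcal R\nu_1-\delta_0)=L\xi^\circ+O(t),
$$
with a constant depending only on $n$ and $k_0$.

The measure $\nu_2=\delta_x+4x(\delta_0-\delta_{1/4})$ is also admissible, because $x\le1/8$ and $f_{\nu_2}\ge(1-4\sqrt2x)g_x$. It satisfies
$$
\|\mathcal R\nu_2-\delta_x\|\le(1+8x)^n-1\le2^{n+3}x.
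$$

Take $\Gamma=t^{-1}(\mathcal R\nu_1-\delta_0)+m^k(\mathcal R\nu_2-\delta_0)$. Modulo $\mathcal V$, the measure $\Gamma-s\delta_\gamma$ is supported in $[0,3/4]$ and has total variation at most $O(t)+2^{n+3}m^{-k}$. Its $p$-norm is at most $4^p$ times this. Choosing first $k_0$ and then $t$, independently of $\gamma$, proves the claim.

*Step 4: iteration.* Start with any admissible $\nu_0\ne\delta_0$, and put $\mu_0=\Gamma_0=\mathcal R\nu_0-\delta_0$. Given a finitely supported $\mu_l$, apply the claim to each atom of $-\mu_l$ in $(0,1)$. This yields a correction $\Gamma_{l+1}$ of weight at most $C\|\mu_l\|_p$, and a finitely supported $\mu_{l+1}$, such that
$$
\mu_l+\Gamma_{l+1}-\mu_{l+1}\in\mathcal V,\qquad\|\mu_{l+1}\|_p\le\tfrac12\|\mu_l\|_p .
$$
The weights are summable. Hence $\sum_l\Gamma_l$ converges in total variation, and its limit lies in the closed space $\mathcal V$.

The limit has mass zero and first moment zero. Since $L\delta_{1/4}$ has first moment $1/4$, the only such element of $\mathcal V$ is zero. Discarding terms with $\nu=\delta_0$ gives (A.2), in which $\nu_0$ has positive weight. $\square$

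### A.2 Proof of Corollary 1

The first assertion is the strong law of large numbers. Put $r_{ij}=\sqrt{n/(n-1)}\,(Y_{ij}-\bar Y_j)$ and $s^2=N^{-1}\sum_{j,i}r_{ij}^2$, so that $\widehat Z_{ij}=\Phi(r_{ij}/s)$. The vectors $(r_{1j},\dots,r_{nj})$ are i.i.d. in $j$ and have standard normal marginals.

Let $h_k=\pi_k\circ\Phi$. The first two derivatives of $u\mapsto h_k(ur)$ are bounded uniformly in $r\in\mathbb R$ and $u\in[1/2,2]$. Since $s^2-1=O_p(N^{-1/2})$, the $k$th component of $V_K$ equals
$$
N^{-1/2}\sum_{j,i}\Big\{h_k(r_{ij})-\tfrac12\,\mathbb E[r_{11}\dot h_k(r_{11})]\,(r_{ij}^2-1)\Big\}+o_p(1).
$$
The summands are centered, so the central limit theorem over groups applies. A centered normal law charges every neighborhood of the origin, which gives the assertion on power. $\square$

### A.3 Proof of Theorem 2

Only necessity needs proof. Suppose that $Z$ is uniform. Then there are almost surely no ties. By exchangeability, the ranks of $X_1,X_2,X_3$ are uniform and independent of $Z$. Together with $Z$, they determine the direction of
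$$
(U,V)=(X_1-X_3,\ X_2-X_3).
$$
This direction therefore has the same law as under standard normal sampling.

*Step 1: an isometry.* For $w\in\mathbb R$ define
$$
A_x(w)=\varphi_F(e^w)\exp(-ie^wx),\qquad A(w)=A_{X_3}(w)=\mathbb E[\exp(ie^wU)\mid F,X_3].
$$
Let $B$ be the corresponding random function under standard normal sampling. Thus $B(w)=\exp(-z^2/2-izX)$, where $z=e^w$ and $X\sim\mathcal N(0,1)$.

For complex $z=re^{i\theta}=t+iy$, we have $\dot B=-z(z+iX)B$, and
$$
\mathbb E|\dot B|^2=r^2(1+t^2+9y^2)\exp(-t^2+3y^2).
$$
Put $q=q(\theta)=1-4\sin^2\theta$, so that $t^2-3y^2=qr^2$. Integration against $\mathrm dr/r$ gives
$$
\mathbb E\int_{\mathbb R}|\dot B(w+i\theta)|^2\,\mathrm dw=\frac{3-q}{2q^2},\qquad|\theta|<\pi/6.\tag{A.5}
$$

Let $k\in C_c^\infty(\mathbb R)$ be complex valued, and put $u(x)=\int\dot k(-v)\exp(ie^vx)\,\mathrm dv$. This is a Schwartz function with $u(0)=0$, and
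$$
(\dot k*A)(w)=\mathbb E[u(e^wU)\mid F,X_3].
$$
Given $(F,X_3)$, the variables $U$ and $V$ are i.i.d. Hence
$$
\mathbb E\|\dot k*A\|_2^2=\mathbb E\int u(e^wU)\,\overline{u(e^wV)}\,\mathrm dw.
$$
Fubini's theorem applies because the inner integral of absolute values is at most $\int|u(x)|^2|x|^{-1}\mathrm dx<\infty$. The inner integral depends only on the direction of $(U,V)$. Therefore
$$
\mathbb E\|\dot k*A\|_2^2=\mathbb E\|k*\dot B\|_2^2.\tag{A.6}
$$

Apply (A.6) to differences of members of a smooth approximate identity $(k_a)$. By (A.5) at $\theta=0$, the functions $\dot k_a*A$ are Cauchy in $L^2(\mathbb P\otimes\mathrm dw)$. Also, $k_a*A\to A$ locally uniformly. It follows that $A$ is almost surely locally absolutely continuous, with $\mathbb E\|\dot A\|_2^2<\infty$.

Let $\mathcal F$ denote the unitary Fourier transform. By (A.6), the integrable function $\mathbb E|\mathcal F\dot A|^2-\mathbb E|\mathcal F\dot B|^2$ is orthogonal to every $|\mathcal Fk|^2$. Polarizing, and letting one factor run through an approximate identity, shows that it is orthogonal to every $\mathcal Fk$. It therefore vanishes almost everywhere.

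For fixed $X$, the function $\dot B$ decays at least exponentially at both ends of the strip $|\operatorname{Im}w|\le\pi/6$. A contour shift, Plancherel's theorem and (A.5) now give
$$
\mathbb E\int e^{-2\theta\tau}|\mathcal F\dot A(\tau)|^2\,\mathrm d\tau=\frac{3-q}{2q^2},\qquad|\theta|<\pi/6.\tag{A.7}
$$

*Step 2: bounds for almost every component.* By (A.7) and Fourier inversion, $\dot A$ almost surely extends analytically to $|\operatorname{Im}w|<\pi/6$, and so does $A$. Thus, for almost every $F$, the restriction of $\varphi_F$ to $(0,\infty)$ extends analytically to the sector
$$
\Sigma=\{z\ne0:|\arg z|<\pi/6\}.
$$
Furthermore,
$$
I_F(\theta):=\iint|\dot A_x(w+i\theta)|^2\,\mathrm dw\,F(\mathrm dx)=\iint e^{-2\theta\tau}|\mathcal F\dot A_x(\tau)|^2\,\mathrm d\tau\,F(\mathrm dx)
$$
has expectation $(3-q)/(2q^2)$.

Put $\theta_l=\pi/6-2^{-l}$ for $l\ge2$, so that $q(\theta_l)\asymp2^{-l}$. The series $\sum_l8^{-l}I_F(\pm\theta_l)$ have finite expectation. Using also Fatou's lemma, we find that almost every $F$ satisfies
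$$
\sup_l8^{-l}I_F(\pm\theta_l)<\infty,\qquad\liminf_{l\to\infty}q(\theta_l)^2I_F(\theta_l)<\infty.\tag{A.8}
$$
Almost every $F$ is also atomless, since there are no ties. Fix an $F$ with all these properties. We show that it is normal. From now on, constants may depend on $F$.

Write $\varphi=\varphi_F$ and $M(y)=\int e^{yx}F(\mathrm dx)\in(0,\infty]$. For $z=e^{w+i\theta}\in\Sigma$, let $\Delta=\Delta(z)=\pi/6-|\theta|$, and choose $l$ with $\Delta/4<2^{-l}\le\Delta/2$. For $|\theta'|\le|\theta|$, Fourier inversion and the Cauchy–Schwarz inequality give
$$
\int|\dot A_x(w+i\theta')|^2F(\mathrm dx)\lesssim\Delta^{-1}\{I_F(\theta_l)+I_F(-\theta_l)\}\lesssim\Delta^{-4}.
$$
Integrate $\dot A_x$ vertically from the real axis, where $|A_x|\le1$, and use Minkowski's inequality. This bounds $\int|A_x(w+i\theta)|^2F(\mathrm dx)$, that is,
$$
|\varphi(z)|^2M(2\operatorname{Im}z)\lesssim\Delta(z)^{-4},\qquad z\in\Sigma,\tag{A.9}
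$$
with the convention $0\cdot\infty=0$.

Every horizontal line contains a point of $\Sigma$ at which $\varphi\ne0$. So $M$ is finite everywhere, and $\varphi$ is entire, with
$$
\varphi(-iy)=M(y),\qquad\varphi(-\bar z)=\overline{\varphi(z)},\qquad|\varphi(z)|\le M(-\operatorname{Im}z).
$$
Translating $F$ changes neither $I_F$ nor the left side of (A.9), so we assume that $F$ has mean zero. Then $\Lambda=\log M$ is nonnegative and convex, and $\Lambda(\pm r)$ is nondecreasing in $r\ge0$.

*Step 3: subcubic growth.* Points of $1+\overline\Sigma$ lie at distance at least $1/2$ from $\partial\Sigma$, so $\Delta(z)\ge1/(2|z|)$ there. By (A.9), the function
$$
G(\xi)=\frac{\varphi(1+\xi^{1/3})}{(1+\xi^{1/3})^2},\qquad\operatorname{Re}\xi\ge0,
$$
is bounded and satisfies $|G(\pm ir^3)|\lesssim M(\pm r)^{-1/2}$. Fact (F2) gives $\int_1^\infty\Lambda(\pm r)r^{-4}\,\mathrm dr<\infty$. Monotonicity and convexity then yield
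$$
\Lambda(\pm r)=o(r^3),\qquad|\dot\Lambda(\pm r)|=O(r^2),\qquad\log^+|\varphi(z)|=o(|z|^3).\tag{A.10}
$$

*Step 4: the boundary of the sector.* Let $z_0=re^{\pm i\pi/6}$ with $r$ large. Let $z_1\in\Sigma$ lie on the inner normal at $z_0$, at distance $\rho=r^{-2}$. Put $H(z)=\varphi(z)M(\pm r)^{1/2}$.

On the disc $|z-z_1|\le(1-r^{-3})\rho$ we have $\Delta(z)\ge r^{-6}/2$. By the derivative bound in (A.10), we also have $M(2\operatorname{Im}z)\asymp M(\pm r)$ there. Hence $|H|\lesssim r^{12}$ on this disc, by (A.9). On the disc $|z-z_1|\le2\rho$, (A.10) gives $\log^+|H|\lesssim r^3$.

Apply the three circles theorem at radius $\rho$. The outer circle receives weight $O(r^{-3})$, so $|H(z_0)|\lesssim r^{12}$. Thus
$$
|\varphi(re^{\pm i\pi/6})|^2M(\pm r)\lesssim r^{24}.\tag{A.11}
$$

*Step 5: finitely many zeros.* Let $\omega=e^{2\pi i/3}$. The product $\varphi(z)\varphi(\omega z)\varphi(\omega^2z)$ is invariant under $z\mapsto\omega z$. It therefore equals $Q(z^3)$ for an entire function $Q$ with $Q(0)=1$. By (A.10), $\log^+|Q(\xi)|=o(|\xi|)$.

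At $z=re^{\pm i\pi/6}$, the three arguments of $\varphi$ are $z$, $-\bar z$ and $\mp ir$. Hence $Q(\pm ir^3)$ is the left side of (A.11). By (F3), $Q$ is a polynomial, so $\varphi$ has finitely many zeros. Hadamard's factorization and (A.10) give
$$
\varphi(z)=P(z)\exp(i\mu z-\beta z^2/2),
$$
where $P$ is a polynomial with $P(0)=1$. The symmetry $\varphi(-\bar z)=\overline{\varphi(z)}$ makes $\mu$ and $\beta$ real. Since $\varphi$ is bounded on $\mathbb R$ and $F$ is not a point mass, $\beta>0$.

*Step 6: the polynomial is constant.* Let $\ell=\deg P$. At $z=e^{w+i\theta}=re^{i\theta}$ with $\varphi(z)\ne0$, we have $\dot A_x=z\{\dot\varphi(z)/\varphi(z)-ix\}A_x$. Consequently,
$$
\int|\dot A_x(w+i\theta)|^2F(\mathrm dx)\ge r^2\Big(\operatorname{Re}\frac{\dot\varphi(z)}{\varphi(z)}\Big)^2|\varphi(z)|^2M(2\operatorname{Im}z).
$$
For a large $r_0$, uniformly in $r\ge r_0$ and $\theta\in[\pi/12,\pi/6)$, the squared real part is $\asymp r^2$ and
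$$
|\varphi(z)|^2M(2\operatorname{Im}z)\asymp r^{3\ell}e^{-\beta qr^2}.
$$
Therefore, as $\theta\uparrow\pi/6$,
$$
I_F(\theta)\gtrsim\int_{r_0}^\infty r^{3+3\ell}e^{-\beta qr^2}\,\mathrm dr\asymp q^{-2-3\ell/2}.
$$
The second part of (A.8) forces $\ell=0$, so $F$ is normal. $\square$

### A.4 Proof of Theorem 3

Suppose that the first assertion fails. Then there are mixing laws $\Pi_m$ with $\int d\,\mathrm d\Pi_m\ge\varepsilon$ and $\|\mathbb E_{\Pi_m}\boldsymbol\pi_m(Z)\|\le1/m$. By the method of moments, $Z\overset d\to\mathcal U[0,1]$ under $\mathbb P_{\Pi_m}$. In particular, ties have vanishing probability.

Write $D_{ab}=|X_a-X_b|$. When the shape of a triple lies in a compact subset of $(0,1)$, the ratios of its three distances are bounded. Hence $\log(D_{ab}/D_{bc})=O_p(1)$ for distinct $a,b,c$.

Define $\xi_i=(X_{i+2}-X_1)/D_{12}$, with $\xi_i=0$ if $D_{12}=0$. Given $(F,X_1,X_2)$, these variables are i.i.d. with some law $G_m$. Let $\Pi_m'$ be the distribution of $G_m$. Unless $D_{12}=0$, the law $G_m$ is a location and scale transform of $F$. Thus
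$$
\int d\,\mathrm d\Pi'_m\ge\varepsilon-o(1).\tag{A.12}
$$

The variables $\xi_1$ are tight, so the mean measures $\mathbb EG_m$ are tight. By Markov's inequality and Prokhorov's theorem, $\Pi'_m$ converges weakly along a subsequence to a mixing law $\Pi'$. Along it, $(\xi_1,\xi_2,\xi_3)$ converges in law to $(X_1,X_2,X_3)$ under $\mathbb P_{\Pi'}$. The limit has no ties, because with probability tending to one
$$
\log|\xi_1-\xi_2|=\log(D_{34}/D_{13})+\log(D_{13}/D_{12})=O_p(1).
$$

The shape is continuous at triples without ties. With probability tending to one, $(\xi_1,\xi_2,\xi_3)$ has the same shape as $(X_3,X_4,X_5)$. Hence $Z$ is uniform under $\mathbb P_{\Pi'}$, and Theorem 2 gives $\Pi'(\mathcal G)=1$. By Pólya's theorem, the bounded function $d$ is continuous at every point of $\mathcal G$. So $\int d\,\mathrm d\Pi_m'\to0$ along the subsequence, contradicting (A.12).

For the second assertion, we may assume that some $F$ has $d(F)\ge\varepsilon$. Let $\mathcal C$ be the closed convex hull of $\{\mathbb E_F\boldsymbol\pi_{K_\varepsilon}(Z):d(F)\ge\varepsilon\}$, and let $a$ be its point of least norm. The first assertion gives $\|a\|\ge c_\varepsilon$. Convexity gives $a^\top v\ge\|a\|^2$ for all $v\in\mathcal C$. Take $p_\varepsilon=a^\top\boldsymbol\pi_{K_\varepsilon}/\|a\|^2$. $\square$

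### A.5 Proof of Theorem 4

Write $S_k=T\Psi_k^2$, which is nondecreasing in $k$. The bound $|\pi_l|\le\sqrt{2l+1}$ gives $\|\boldsymbol\pi_k\|^2\le3k^2$.

Under $H_0$, the central limit theorem gives $S_K\overset d\to\chi_K^2$. Split
$$
S_k=T^{-1}\sum_{t,t'}\boldsymbol\pi_k(Z_t)^\top\boldsymbol\pi_k(Z_{t'})
$$
into its diagonal and off-diagonal parts, which are uncorrelated. This gives $\mathbb ES_k=k$ and $\operatorname{Var}S_k\le2k+3k^3/T$.

If $2^{l-1}<\widehat K\le2^l$ for some $l\ge1$, then $S_{2^l}\ge S_{\widehat K}>(\widehat K-1)\log T\ge2^{l-1}\log T$. For $\log T\ge4$, Chebyshev's inequality yields
$$
\mathbb P(\widehat K\ge2)\lesssim\frac1{\log^2T}\sum_{l\ge1:\,2^l\le2T}\Big(2^{-l}+\frac{2^l}T\Big)\lesssim\frac1{\log^2T}.
$$
This proves part 1.

For an arbitrary array, put $a_K=T^{-1}\sum_t\mathbb E\boldsymbol\pi_K(Z_t)$. By independence,
$$
\mathbb E\Big\|T^{-1/2}\sum_t\{\boldsymbol\pi_K(Z_t)-\mathbb E\boldsymbol\pi_K(Z_t)\}\Big\|^2\le3K^2.
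$$
Hence, for fixed $K\le D$ and uniformly over arrays,
$$
S_K^{1/2}\ge\sqrt T\,\|a_K\|-O_p(1),\qquad S_{\widehat K}\ge S_K-K\log T.\tag{A.13}
$$

In part 2, the mixing law $\Pi=T^{-1}\sum_j\lfloor N_j/3\rfloor\delta_{F_j}$ has $\int d\,\mathrm d\Pi\ge3\varepsilon/5$. Theorem 3 gives $\|a_K\|\ge c_{\varepsilon/2}$ for $K=K_{\varepsilon/2}$.

In part 3, normal triples contribute zero to $a_K$, and at least $s_N/5$ triples are nonnormal. Apply Theorem 3 to the empirical mixing law of the nonnormal triples. It gives $\|a_K\|\ge c_\varepsilon s_N/(5T)$ for $K\ge K_\varepsilon$.

Both conclusions now follow from (A.13). $\square$

### A.6 Proof of Theorem 5

**Part 1.** We have $\mathbb E|W|^{it}=[\sqrt2\sin\{\pi(1+it)/4\}]^{-1}$. For independent copies, $\mathbb E|W_1/W_2|^{it}=1/\cosh(\pi t/2)$, as for a standard normal pair. By symmetry, the direction of $(W_1,W_2)$ is uniform on the circle.

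Multiply this pair by an independent $\sigma$ with $\log\sigma\sim\mathcal U[0,b]$. If $\rho$ is its original radius, the joint law of direction and log radius is within total variation distance $\mathbb E\min(1,|\log\rho|/b)$ of the product of the two uniform laws. The same holds for a standard normal pair.

Draw such scales independently for the $J$ groups. The resulting mixtures over the null and over the alternative have total variation distance tending to zero as $b\to\infty$. This proves the bound on power.

**Part 2.** Give each group the law $\mathcal U[-1,1]$ independently with probability $p=2C/\sqrt J$, and the law $\mathcal N(0,1)$ otherwise. With probability tending to one, the array belongs to the stated class.

Let $\lambda$ be the likelihood ratio of a uniform triple to a standard normal triple. It is bounded and has null mean one. When all groups are standard normal, the log likelihood ratio of the mixture is
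$$
\sum_{j=1}^J\log\{1+p(\lambda_j-1)\}\overset d\to\mathcal N(-v/2,\,v),\qquad v=4C^2\operatorname{Var}\lambda.
$$
By Le Cam's first lemma, the mixture and the null are mutually contiguous. Power tending to one uniformly would therefore force the null rejection probability to tend to one. $\square$
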